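# THE BEST TRIANGLE CONSTANT OF ALBER'S FUNCTIONAL IN $L_p$ AND THE EXACT DAMPING THRESHOLD OF A SHRINKING PROJECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1<p<2$, we compute the least constant $K_p$ such that Alber's functional satisfies $\phi(x,z)\le K_p(\phi(x,y)+\phi(y,z))$ on an $L_p$ space of dimension at least two, or on its dual. This constant decides how far the predictor step of Ezea's shrinking projection algorithm can be damped in $L_p$. For a constant damping factor $\gamma\in(1-1/K_p,1]$, a small step size and the usual conditions on the other weights, the algorithm converges strongly once the tolerance attached to $\gamma$ is removed. For $\gamma\le1-1/K_p$, it can remain forever at a non-solution, whatever the step size and the nonnegative tolerance. In infinite dimensions, no equivalent smooth and strictly convex norm has a smaller constant. As an application, we find exactly which over-relaxations of generalized projections in $L_p$ never increase the $\phi$-distance to points of the set.

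**Keywords.** Bregman distance; Best constant; Generalized projection; Variational inequality problem; Relatively weak nonexpansive mapping.

## 1. Introduction

Many algorithms for common solutions of variational inequality and fixed point problems combine Korpelevich's extragradient step [11] with the shrinking projections of Takahashi, Takeuchi and Kubota [15]. Let $E$ be a 2-uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$. Alber's functional [1] is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,$$
and there is $\alpha>0$ with $\phi(x,y)\ge\alpha\|x-y\|^2$. Let $C\subset E$ be closed and convex, let $A:C\to E^*$ be monotone and $k$-Lipschitz, and let $T:C\to C$ be relatively weak nonexpansive. The problem is to find a point of
$$W=F(T)\cap VI(C,A),\qquad VI(C,A)=\{u\in C:\langle v-u,Au\rangle\ge0\ \ \forall v\in C\},$$
where $W\neq\emptyset$. We study the scheme
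$$\begin{cases}
x_0\in C_0=C,\\
y_n=\Pi_CJ^{-1}(Jx_n-\gamma_n\lambda Ax_n),\qquad t_n=\Pi_CJ^{-1}(Jx_n-\lambda Ay_n),\\
z_n=J^{-1}\big((1-\alpha_n-\beta_n)Jx_n+\alpha_nJy_n+\beta_nJTt_n\big),\\
C_{n+1}=\{v\in C_n:\phi(v,z_n)\le\phi(v,x_n)+\alpha_n\theta_n+\varepsilon_n\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{cases}\tag{1.1}$$
Here $\Pi$ is the generalized projection, $\lambda>0$, $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $\alpha_n+\beta_n\le1$, and $\theta_n=\phi(x_n,J^{-1}(Jx_n-\gamma_n\lambda Ax_n))$. We call $y_n$ the predictor, $t_n$ the corrector, $\gamma_n$ the damping factor and $\varepsilon_n\ge0$ the tolerance.

In 2010, Ceng, Hadjisavvas and Wong [3] used a damped predictor and a tolerance in Hilbert spaces. In 2018, Chidume, Chinwendu and Adamu [5] carried this idea to Banach spaces. In 2021, Ezea gave the following theorem.

**Theorem 1.1** (Ezea [7]). *Suppose that $J(C)$ is convex, $\lambda\le b<\alpha/(2k)$, $\alpha_n\to0$, $\liminf\beta_n>0$, and*
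$$\gamma_n>1-\alpha/4,\qquad\gamma_n\to1.\tag{1.2}$$
*In (1.1), take $\varepsilon_n=3(1-\gamma_n)b^2\|Ax_n\|^2$ and replace $\theta_n$ by the upper estimate for it used in [7, (3.5)]. Then $x_n\to\Pi_Wx_0$.*

The surplus in that estimate can be absorbed into $\varepsilon_n$, so this algorithm is an instance of (1.1). We ask how far (1.2) can be weakened in the spaces $L_p$, $\ell_p$ and $W^{m,p}$, to which the theorem is applied in [7].

In Hilbert spaces, the predictor step of an extragradient method need only exceed one half of the corrector step, provided both are small; see Tan, Qin and Cho [16]. The reason is the inequality $\|x-z\|^2\le2(\|x-y\|^2+\|y-z\|^2)$. We therefore let $K(E)\in[2,\infty]$ be the least constant such that
$$\phi(x,z)\le K(E)\big(\phi(x,y)+\phi(y,z)\big)\qquad\forall x,y,z\in E,\tag{1.3}$$
and we put $\gamma^*(E)=1-1/K(E)$.

The estimates of Xu and Roach [17] and Sprung [14], and the sharp one-sided estimates in [2, 18], compare Bregman distances with powers of the norm. In $L_p$ the upper and lower powers differ, so these estimates do not give (1.3). For the separable function $\|\cdot\|_p^p$, the analogous problem is one-dimensional, and an inequality with an unspecified constant follows from Diening and Ettwein [6]. Kindermann [10] and Nilsson and Giselsson [13] studied the related two-point problem of the symmetry of Bregman distances. The function $\|\cdot\|_p^2$, which generates $\phi$, is not separable, and to our knowledge $K(L_p)$ has not been determined for any $p\ne2$.

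The aim of this paper is to determine it. Throughout, $1<p<2$ and $q=p/(p-1)$. Let $(\xi,\tau)$ be the unique solution of
$$\xi^{q-1}=(q-1)\tau+q,\qquad\tau^{q-1}=(q-1)\xi-q,\qquad\xi,\tau>1,\tag{1.4}$$
and set
$$K_p=\frac{\xi+\tau}{\xi-1},\qquad\gamma_p^*=1-\frac1{K_p}=\frac{1+\tau}{\xi+\tau}.$$
Our main theorem states that $K(L_p)=K(L_q)=K_p$ in every dimension at least two. We deduce that a constant damping factor in (1.1) is admissible in these $L_p$ spaces, for some step size, exactly when it exceeds $\gamma_p^*$. For example, when $p=4/3$, system (1.4) gives $\xi-\tau=\sqrt3-1$ and $(\xi+\tau)^2=6\sqrt3$, so
$$\gamma^*_{4/3}=\tfrac12\Big(1+\sqrt{2/\sqrt3-1}\Big)=0.6966\ldots$$
In this case (1.2) requires $\gamma_n>11/12$ and $\gamma_n\to1$. Section 4 treats renormings and over-relaxed projections.

## 2. Preliminaries

All spaces below are real, smooth, strictly convex and reflexive. Thus $J$ is a monotone bijection, and $J^{-1}$ is the duality mapping of $E^*$. Both are norm continuous when $E$ is uniformly convex and uniformly smooth. The function $\phi(u,J^{-1}(\cdot))$ is convex, and
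$$\phi(u,x)=\phi(u,v)+\phi(v,x)+2\langle u-v,Jv-Jx\rangle.\tag{2.1}$$

A mapping $T:C\to C$ is *relatively weak nonexpansive* if its fixed point set $F(T)$ is nonempty, $\phi(u,Tx)\le\phi(u,x)$ for all $u\in F(T)$ and $x\in C$, and the conditions $v_n\to v$, $v_n-Tv_n\to0$ imply $v\in F(T)$. It is *relatively nonexpansive* if weak convergence of $v_n$ suffices in the last implication.

The generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ over $C$.

**Lemma 2.1** (Alber [1]). *A point $v\in C$ equals $\Pi_Cx$ if and only if $\langle u-v,Jv-Jx\rangle\ge0$ for all $u\in C$.*

By this lemma and (2.1), if $v=\Pi_CJ^{-1}(Jx-g)$, then
$$2\langle v-u,g\rangle\le\phi(u,x)-\phi(u,v)-\phi(v,x)\qquad\forall u\in C.\tag{2.2}$$

For $1<r<\infty$, we write $E_r$ for any of the following spaces:

- $L_r(\mu)$ of dimension at least two, including $\ell_r$;
- $W^{m,r}(\Omega)$, with the norm $(\sum_{|i|\le m}\|\partial^iu\|_r^r)^{1/r}$;
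- the Schatten class $S_r$, regarded as a real space.

We use two properties of these spaces.

**(P1)** Every two-dimensional subspace of $E_r$ is isometric to a subspace of an $L_r$ space. For $S_r$, this is a theorem of Heinävaara [9, Corollary 1.5].

**(P2)** There are unit vectors $e_1,e_2$ spanning an isometric copy of $\ell_r^2$ on which $J$ acts as the duality mapping of $\ell_r^2$, in the bases $e_1,e_2$ and $Je_1,Je_2$. One can take disjointly supported functions or diagonal matrix units.

In $E_p$, the best value of $\alpha$ is $p-1$; see [2, 18].

**Lemma 2.2.** *We have $K(E)=K(E^*)$. For $0<\gamma<1$, the inequality $\gamma^*(E)\le\gamma$ holds if and only if*
$$\|x\|^2-\|t\|^2\le2\big\langle x-t,\,J(\gamma x+(1-\gamma)t)\big\rangle\qquad\forall x,t\in E.\tag{2.3}$$
*In particular, if $\dim E\ge2$, then $K(E)$ is the supremum of $K$ over the two-dimensional subspaces of $E$.*

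*Proof.* The first claim follows from $\phi_E(x,y)=\phi_{E^*}(Jy,Jx)$. If $y=\gamma x+(1-\gamma)t$, then expansion gives
$$\phi(t,y)+\phi(y,z)-(1-\gamma)\phi(t,z)=\gamma\big[\|t\|^2-\|x\|^2+2\langle x-t,Jy\rangle+\phi(x,z)\big].$$
The right side is least at $z=x$, which proves the equivalence. Inequality (2.3) involves only the norm on the span of $x$ and $t$. □

Next we introduce some scalar functions. Put $j(z)=|z|^{q-2}z$ and $\nu=q/(q-2)$. For real $z\ne1$, let
$$\sigma(z)=\frac{j(z)-1}{(q-1)(z-1)}>0,\qquad M=\sigma^\nu,\qquad\eta(z)=\frac1{q-2}\Big(\frac1{z-1}-\frac{q-1}{j(z)-1}\Big).$$
Write $D=z\,d/dz$, the derivative with respect to $\log|z|$. The functions $a=1/(z-1)$ and $b=(q-1)/(j(z)-1)$ satisfy $Da=-a-a^2$, $Db=-(q-1)b-b^2$ and $b=a-(q-2)\eta$. Direct differentiation therefore gives
$$D\log M=q(1-\eta),\tag{2.4}$$
$$-D\eta=\eta+(q-2)\eta(1-\eta)+\frac{1-2\eta}{1-z}=q\eta(1-\eta)+(1-2\eta)\Big(\frac1{1-z}-\eta\Big).\tag{2.5}$$

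**Lemma 2.3.**

(a) *On $(1,\infty)$, we have $D\eta<0$, and $\eta$ decreases from $1/2$ to $0$. On $(-\infty,0)$, as $|z|$ grows, $\eta$ meets each level in $[0,1]$ at most once, and it does so with $D\eta<0$. Moreover, $\eta(-1)=1/2$, and $\eta(z_0)=0$ for some $z_0<-1$.*

(b) *$M$ is a concave function of $|z|^q$ for $z>1$, and a convex function of $|z|^q$ for $z<-1$.*

(c) *For $0<c<1/2$, let $z_+(c)>1$ and $z_-(c)\in(z_0,-1)$ be the solutions of $\eta(z)=c$. Then*
$$\rho(c)=\frac{1-|z_-(c)|^{-q}}{1-z_+(c)^{-q}}$$
*is nonincreasing in $c$.*

*Proof.* (a) For $z=\exp u>1$,
$$1-2\eta=\frac{(q-1)\coth\frac{(q-1)u}2-\coth\frac u2}{q-2}=\frac1{q-2}\int_1^{q-1}\chi(su)\,ds,\qquad\chi(v)=\frac{\sinh v-v}{\cosh v-1}.\tag{2.6}$$
Comparison of Taylor coefficients gives $3\sinh v\le v(\cosh v+2)$ for $v>0$. This is equivalent to $\chi(v)\le\sinh v/(\cosh v+2)$. Since $\chi'=1-\chi\,(\cosh v+1)/\sinh v$, we obtain
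$$0<\chi(v)\le\tanh(v/2),\qquad\chi'(v)\ge\chi(v)/\sinh v.\tag{2.7}$$
Also $\chi(0+)=0$ and $\chi(\infty)=1$. This proves the claims for $z>1$.

For $z<0$, formula (2.5) reads
$$-D\eta=(q-2)\eta(1-\eta)+\frac{1-\eta+\eta|z|}{1+|z|},\tag{2.8}$$
which is positive when $0\le\eta\le1$. Finally, $\eta(-1)=1/2$, and $\eta(z)<0$ for large negative $z$.

(b) With $Z=|z|^q$, formula (2.4) gives $dM/dZ=(1-\eta)M/Z$. For $|z|>1$, we have $\eta<1/2$, and (2.5) yields
$$D\log\frac{dM}{dZ}=\frac{1-2\eta}{1-\eta}\Big(\frac1{1-z}-\eta\Big).$$
The last factor is negative for $z>1$. For $z<-1$, it equals
$$\frac{q-1}{q-2}\Big(\frac1{1+|z|}-\frac1{1+|z|^{q-1}}\Big)>0.$$

(c) Along either branch,
$$\frac d{dc}\log\big(1-|z_\pm(c)|^{-q}\big)=-\frac q{G(z_\pm(c))},\qquad G(z)=(|z|^q-1)(-D\eta)>0.$$
It is therefore enough to prove
$$G(z_-(c))\le(1-2c)(1-c)\Big(q-2+\frac1c\Big)\le G(z_+(c)).\tag{2.9}$$

On $(z_0,-1)$, the proof of (b) and (2.5) give $-D\eta\ge q\eta(1-\eta)$. Integration from $\eta(-1)=1/2$ yields $|z|^q\le(1-\eta)/\eta$. By (2.8), we also have $-D\eta\le(1-\eta)(1+(q-2)\eta)$. These two bounds give the left half of (2.9).

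For $z=\exp u>1$, formulas (2.6) and (2.7) give $1-2\eta\le\tanh\frac{(q-1)u}2$, that is, $1-\eta\le j(z)/(j(z)+1)$. Since $s/\sinh(su)$ decreases in $s$, they also give
$$-D\eta\ge\frac{(q-1)(1-2\eta)}{2\sinh((q-1)u)}=(1-2\eta)\frac{j(z)}{j(z)+1}\,b\ge(1-2\eta)(1-\eta)\,b.$$
Using $D\eta<0$ in the first form of (2.5), we find
$$b\,(z^q-1)=q+(z-1)\big(1+(q-2)(1-\eta)\big)\ge q+\frac{1-2\eta}\eta.$$
This proves the right half of (2.9). □

**Lemma 2.4.** *System (1.4) has exactly one solution. With $\kappa=(1+\tau)/(\xi-1)=K_p-1$, it satisfies*
$$\sigma(\xi)=\kappa,\qquad\sigma(-\tau)=1/\kappa,\qquad\eta(\xi)=\eta(-\tau)=:c_*,\qquad\xi^q-\tau^q=q(\xi+\tau).\tag{2.10}$$
*Moreover, $2<K_p<q$, and $K_p\sim2q/\log q$ as $p\to1$.*

*Proof.* The system says that $\sigma(\xi)=\kappa=1/\sigma(-\tau)$. We have $(q-2)\eta(z)=(1-1/\sigma(z))/(z-1)$, and $\sigma>1$ on $(1,\infty)$. Hence the system is equivalent to
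$$\eta(\xi)=\eta(-\tau),\qquad\sigma(\xi)\sigma(-\tau)=1.$$
As $c$ decreases from $1/2$ to $0$, the product $\sigma(z_+(c))\sigma(z_-(c))$ increases strictly from $1/(q-1)$ to $\infty$, by (2.4). This proves existence and uniqueness.

To obtain the last identity in (2.10), multiply the equations in (1.4) by $\xi$ and $\tau$, respectively, and subtract. Next, $1<\sigma(\xi)=\kappa<1/\sigma(-1)=q-1$.

Finally, (1.4) forces $\tau<\xi$, and so $\xi^{q-2}\le2q-1$. Thus $\xi,\tau\to1$ as $q\to\infty$. It follows that $\xi^{q-1}\sim2q$ and $\xi-1\sim(\log q)/q$. □

Taking tangent lines at $\xi$ and $-\tau$ in Lemma 2.3(b), we get
$$\kappa^{-\nu}M(z)\le1+(1-c_*)(z^q\xi^{-q}-1)\qquad(z>1),\tag{2.11}$$
$$\kappa^{\nu}M(z)\ge1+(1-c_*)(|z|^q\tau^{-q}-1)\qquad(z<-1).\tag{2.12}$$

## 3. Main results

**Theorem 3.1.** *For $1<p<2$ and $q=p/(p-1)$, we have $K(E_p)=K(E_q)=K_p$.*

*Proof.* By Lemma 2.2, (P1) and (P2), it suffices to prove that $\gamma^*(\ell_q^2)\ge\gamma_p^*$ and $\gamma^*(L_q(\mu))\le\gamma_p^*$. We use five steps.

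**Step 1. The lower bound.**

Take $x=(1,\epsilon\xi)$ and $t=(1,-\epsilon\tau)$ in $\ell_q^2$. Then $y=\gamma x+(1-\gamma)t=(1,\epsilon s)$, where $s=\gamma(\xi+\tau)-\tau$. By (2.10), as $\epsilon\downarrow0$,
$$\|x\|^2-\|t\|^2-2\langle x-t,Jy\rangle=2\epsilon^q(\xi+\tau)(1-j(s))+O(\epsilon^{2q}),\tag{3.1}$$
uniformly in $\gamma\in[0,1]$. If $\gamma<\gamma_p^*$, then $s<1$, and (2.3) fails.

For the rest of the proof, suppose that (2.3) fails in $L_q(\mu)$ for some $\gamma\in(\gamma_p^*,1)$. Put $\ell=\gamma/(1-\gamma)$, so that $\ell>\kappa>1$. We derive a contradiction.

**Step 2. Reduction to a maximizer with two atoms.**

By approximation and scaling, we may assume that $x$ and $t$ are simple functions, and that $y=\gamma x+(1-\gamma)t$ has norm one and does not vanish on their supports. Regard $r=(t-x)/y$ as a random variable under $|y|^q\,d\mu$. Put
$$x(r)=1-(1-\gamma)r,\qquad t(r)=1+\gamma r,\qquad N_x^q=\mathbb E|x(r)|^q,\qquad N_t^q=\mathbb E|t(r)|^q.$$
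The failure of (2.3) means that
$$\Phi:=N_x^2-N_t^2+2\,\mathbb Er>0.$$
We maximize $\Phi$ over all finitely supported laws of $r$.

If a law has at least three atoms, its weights can be moved along a line on which the total mass and $N_x^q$ are constant. Since $q>2$, the function $\Phi$ is convex along this line. We can therefore remove an atom without decreasing $\Phi$. Hence the supremum of $\Phi$ equals that of
$$\|y-(1-\gamma)h\|^2-\|y+\gamma h\|^2+2\langle h,Jy\rangle,\qquad y,h\in\ell_q^2,\quad\|y\|=1.$$
This expression tends to $-\infty$ as $\|h\|\to\infty$, because $\gamma>1/2$. So it has a maximizer.

At a maximizer, $h$ is not parallel to $y$, since otherwise the value would be $(1-2\gamma)\|h\|^2\le0$. Also, no coordinate of $y$ vanishes. Indeed, suppose that $y_2=0$, and write $x=y-(1-\gamma)h$ and $t=y+\gamma h$. The derivative of $Jy$ along the unit sphere vanishes at $y$, so stationarity gives $(Jx)_2=(Jt)_2$. Since $x_2=-(1-\gamma)h_2$ and $t_2=\gamma h_2$, this forces $h_2=0$, and then $h$ is parallel to $y$.

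Thus $\Phi$ attains its maximum at a law with two atoms $r_1<r_2$, of weights $w$ and $1-w$, where $0<w<1$. For this law, $N_x,N_t>0$.

**Step 3. The optimality conditions.**

Define
$$\Psi(r)=\tfrac1qN_x^{2-q}|x(r)|^q-\tfrac1qN_t^{2-q}|t(r)|^q+r.$$
Mixing the maximizing law with a small mass at an arbitrary point $r$ shows that $\Psi(r)\le\mathbb E\Psi$. Hence $r_1$ and $r_2$ are global maximizers of $\Psi$.

From now on, write
$$x_i=x(r_i),\quad t_i=t(r_i),\quad\hat x_i=N_x^{2-q}j(x_i),\quad\hat t_i=N_t^{2-q}j(t_i),\quad s_i=\hat t_i-\hat x_i.$$
The equation $\Psi'(r_i)=0$ gives $\hat x_i=1-\gamma s_i$ and $\hat t_i=1+(1-\gamma)s_i$. Therefore
$$q\Psi(r_i)=x_i\hat x_i-t_i\hat t_i+qr_i=(q-1)r_i-s_i.$$
Put $d=r_2-r_1$. Since $\Psi(r_1)=\Psi(r_2)$, we have $s_2-s_1=(q-1)d$, and so
$$\begin{aligned}
x_1-x_2&=(1-\gamma)d,&\qquad\hat x_1-\hat x_2&=(q-1)\gamma d,\\
t_1-t_2&=-\gamma d,&\hat t_1-\hat t_2&=-(q-1)(1-\gamma)d.
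\end{aligned}\tag{3.2}$$
It follows that
$$\frac{x_2}{x_1-x_2}-\frac{(q-1)\hat x_2}{\hat x_1-\hat x_2}=\frac1d\Big(\frac1{1-\gamma}-\frac1\gamma+s_2-r_2\Big)=\frac{t_2}{t_1-t_2}-\frac{(q-1)\hat t_2}{\hat t_1-\hat t_2}.\tag{3.3}$$

We next find the signs of the $t_i$. The function $\Psi''$ has the sign of a nonzero polynomial $Q(r)=c_0\,x(r)^2-t(r)^2$, where $c_0>0$. We have $Q(r_i)\le0$. Also $Q>0$ somewhere in $(r_1,r_2)$, since otherwise $\Psi$ would be concave, hence constant, on that interval. As $\deg Q\le2$, we get $Q\le0$ outside $(r_1,r_2)$. But $Q>0$ at the zero of $t(r)$. Hence $t_1<0<t_2$. The identity $\gamma x_i+(1-\gamma)t_i=1$ then gives $x_1>0$.

Put $z_t=t_1/t_2<0$. By (3.2), $\ell\,\sigma(z_t)=(N_t/t_2)^{q-2}$, that is,
$$1+w(|z_t|^q-1)=\ell^\nu M(z_t).\tag{3.4}$$
If $x_2\ne0$, put $z_x=x_1/x_2$. In the same way, (3.2) and (3.3) give
$$1+w(|z_x|^q-1)=\ell^{-\nu}M(z_x),\qquad\eta(z_x)=\eta(z_t).\tag{3.5}$$
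If $x_2=0$, then (3.3) gives $\eta(z_t)=0$. Finally, since $\ell>\kappa$, formulas (3.4) and (2.12) imply
$$\frac w{1-c_*}>1-\frac{1-\tau^{-q}}{1-|z_t|^{-q}}\qquad\text{whenever }z_t<-1.\tag{3.6}$$

**Step 4. The case $x_2>0$.**

Here $z_x>1$. By (3.5) and Lemma 2.3(a), there is $c\in(0,1/2)$ with $z_x=z_+(c)$ and $z_t=z_-(c)$. Formula (3.5) also gives $M(z_x)>\ell^\nu>M(\xi)$. Thus $z_x>\xi$ and $c<c_*$. From (3.5) and (2.11),
$$\frac w{1-c_*}<1-\frac{1-\xi^{-q}}{1-z_x^{-q}}.$$
Together with (3.6), this gives $\rho(c_*)>\rho(c)$, contrary to Lemma 2.3(c).

**Step 5. The case $x_2\le0$.**

We claim that $z_t\le z_0$ and $|x_2|<x_1$. This is clear if $x_2=0$. If $x_2<0$, then
$$|z_t|=\frac{\gamma x_1-1}{1+\gamma|x_2|}<|z_x|.$$
So $\eta$ takes the same value $c$ at two distinct negative points, and Lemma 2.3(a) excludes $c\in[0,1]$. If $c>1$, the same lemma gives $\eta>1$ between these points. Then $M(z_x)<M(z_t)$ by (2.4), whereas (3.4) and (3.5) give the opposite inequality. Hence $c<0$, so $z_x<z_t<z_0<-1$. The claim follows.

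By (3.2) and the claim,
$$(q-1)\ell=N_x^{2-q}\,\frac{x_1^{q-1}+|x_2|^{q-1}}{x_1+|x_2|}\le\Big(\frac{x_1}{N_x}\Big)^{q-2}\le w^{-1/\nu}.$$
Using (2.11), we deduce that
$$w<\big((q-1)\kappa\big)^{-\nu}=\lim_{z\to\infty}\kappa^{-\nu}M(z)z^{-q}\le(1-c_*)\xi^{-q}.$$
Combining this with (3.6), we obtain
$$\rho(c_*)>1-|z_t|^{-q}\ge1-|z_0|^{-q}=\rho(0+).$$
This again contradicts Lemma 2.3(c), and the proof is complete. □

We return to (1.1). In the next theorem, the estimate for the corrector is the Hilbert space argument (compare [16]) with $2$ replaced by $K(E)$. The convergence argument follows [7, 15]. Convexity of $J(C)$ is not needed.

**Theorem 3.2.** *Let $E$, $C$, $A$ and $T$ be as in Section 1, with $W\ne\emptyset$. Suppose that $\gamma^*:=\gamma^*(E)<\gamma\le\gamma_n\le1$ for all $n$, and that*
$$\lambda k<\frac{\alpha(\gamma-\gamma^*)}{\gamma(1-\gamma^*)}.\tag{3.7}$$
*If $\alpha_n\to0$, $\liminf\beta_n>0$ and $\varepsilon_n\to0$, then the sequences $x_n$, $y_n$ and $z_n$ in (1.1) converge strongly to $\Pi_Wx_0$. In particular, one may take $\varepsilon_n=0$.*

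*Proof.* **Step 1. The inclusion $W\subset C_n$.**

Let $u\in W$, and put $\Sigma_n=\phi(t_n,y_n)+\phi(y_n,x_n)$. Monotonicity gives $\langle v-u,Av\rangle\ge0$ for all $v\in C$. Hence (2.2) yields
$$\phi(u,t_n)\le\phi(u,x_n)-\phi(t_n,x_n)+2\lambda\langle y_n-t_n,Ay_n\rangle,$$
$$2\gamma_n\lambda\langle y_n-t_n,Ax_n\rangle\le\phi(t_n,x_n)-\Sigma_n.$$
Moreover, $2\langle y_n-t_n,Ay_n-Ax_n\rangle\le k\Sigma_n/\alpha$ and $\phi(t_n,x_n)\le K(E)\Sigma_n$. Therefore
$$\phi(u,t_n)\le\phi(u,x_n)-\Big(\frac{1-K(E)(1-\gamma_n)}{\gamma_n}-\frac{\lambda k}\alpha\Big)\Sigma_n.$$
The coefficient of $\Sigma_n$ increases with $\gamma_n$. By (3.7), it is at least some fixed $\delta>0$.

By (2.1) and (2.2), we also have
$$\phi(u,y_n)\le\phi(u,x_n)+\theta_n+2\gamma_n\lambda\langle u-x_n,Ax_n\rangle\le\phi(u,x_n)+\theta_n.$$
Convexity now gives
$$\phi(u,z_n)\le\phi(u,x_n)+\alpha_n\theta_n-\beta_n\delta\Sigma_n.\tag{3.8}$$
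By induction, each $C_n$ is a closed convex set containing $W$, and (1.1) is well defined.

**Step 2. Convergence of the sequences.**

For $m>n$, inequality (2.2) gives $\phi(x_m,x_n)\le\phi(x_m,x_0)-\phi(x_n,x_0)$. Also $\phi(x_n,x_0)\le\phi(u,x_0)$. Hence $x_n$ is a Cauchy sequence, with limit $\bar x\in\bigcap_nC_n$.

The sequence $\theta_n$ is bounded and $\bar x\in C_{n+1}$, so $\phi(\bar x,z_n)\to0$. Thus $z_n\to\bar x$. By (3.8), $\Sigma_n\to0$, so $y_n\to\bar x$ and $t_n\to\bar x$.

**Step 3. Identification of the limit.**

The definition of $z_n$ and $\liminf\beta_n>0$ give $Tt_n\to\bar x$. Hence $\bar x\in F(T)$. Passing to the limit in
$$\langle v-t_n,\,Jt_n-Jx_n+\lambda Ay_n\rangle\ge0,\qquad v\in C,$$
gives $\bar x\in VI(C,A)$. Since $\phi(\bar x,x_0)\le\phi(u,x_0)$ for all $u\in W$, we conclude that $\bar x=\Pi_Wx_0$. □

The next theorem is the matching lower bound. In $E_p$ it includes the endpoint.

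**Theorem 3.3.** *Let $\lambda,k>0$, and assume one of the following:*

(a) *$E=E_p$ with $1<p<2$, and $\bar\gamma=\gamma_p^*$;*

(b) *$E$ is 2-uniformly convex and uniformly smooth, $\dim E\ge2$, and $0<\bar\gamma<\gamma^*(E)$.*

*Take $C=E$. Then there are an affine, monotone and $k$-Lipschitz mapping $A$, a Lipschitz relatively nonexpansive mapping $T$, and points $u\ne x_0$ such that $W=\{u\}$ and the following holds. If $\gamma_n\le\bar\gamma$ for all $n$, then (1.1) gives $x_n=x_0$ for all $n$, for every choice of $\alpha_n$, $\beta_n$ and $\varepsilon_n\ge0$.*

*Proof.* We shall define $A$ by
$$\lambda Av=Jx_0-J\bar t+\mu B(v-x_0),$$
where $\bar t\ne x_0$, $B:E\to E^*$ is bounded and linear, $\langle v,Bv\rangle=0$ for all $v$, and $0<\mu\|B\|\le\lambda k$. Then $A$ is monotone and $k$-Lipschitz. At $x_0$, the predictor $y$ and the corrector $t$ with damping factor $\gamma$ satisfy
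$$Jy=\gamma J\bar t+(1-\gamma)Jx_0,\qquad Jt=J\bar t-g,\qquad g=\mu B(y-x_0).$$
We first choose the data so that $A$ has a zero $u$ and
$$\Delta(\gamma):=\|t\|^2-\|x_0\|^2-2\langle y,Jt-Jx_0\rangle>0\qquad\forall\gamma\in[0,\bar\gamma].\tag{3.9}$$

**Step 1. The data in case (a).**

Use the coordinates from (P2). For $s\in[-\tau,\xi]$ and small $\epsilon>0$, put
$$v_s=J^{-1}(1,\epsilon s)=\big(1+O(\epsilon^q),\ \epsilon^{q-1}j(s)+O(\epsilon^{2q-1})\big).$$
Take $x_0=v_{-\tau}$, $\bar t=v_\xi$, $\mu=\lambda k/2$ and
$$Bv=\langle v,Je_2\rangle Je_1-\langle v,Je_1\rangle Je_2.$$
Since $B$ maps the span of $e_1,e_2$ onto the span of $Je_1,Je_2$, the mapping $A$ has a zero $u$.

For $\gamma\le\gamma_p^*$, we have $y=v_s$ with $s\in[-\tau,1]$, and
$$g=\big(\mu\epsilon^{q-1}(j(s)+\tau^{q-1})+O(\epsilon^{2q-1}),\ O(\epsilon^q)\big).$$
From $\|t\|\,\|\bar t\|\ge|\langle\bar t,J\bar t-g\rangle|$, we obtain
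$$\Delta(\gamma)\ge\big[\|\bar t\|^2-\|x_0\|^2-2\langle y,J\bar t-Jx_0\rangle\big]+2\langle y-\bar t,g\rangle+\frac{\langle\bar t,g\rangle^2}{\|\bar t\|^2}.$$
The bracket is the quantity (3.1), computed in the dual plane $\ell_q^2$. The second term is $O(\epsilon^{2q-1})$. The third is $\mu^2\epsilon^{2q-2}(j(s)+\tau^{q-1})^2+O(\epsilon^{3q-2})$. Since $j(s)\le1$ and $\epsilon^q\ge\epsilon^{2q-2}$, we get
$$\epsilon^{2-2q}\Delta(\gamma)\ge2(\xi+\tau)(1-j(s))+\mu^2\big(j(s)+\tau^{q-1}\big)^2-O(\epsilon),$$
uniformly in $s\in[-\tau,1]$. The first two terms are nonnegative and have no common zero. So (3.9) holds for small $\epsilon$.

**Step 2. The data in case (b).**

By Lemma 2.2, inequality (2.3) fails in $E^*$ for $\bar\gamma$. Thus there are $x_0\ne\bar t$ such that
$$\|\bar t\|^2-\|x_0\|^2>2\langle y,J\bar t-Jx_0\rangle$$
when $\gamma=\bar\gamma$. The right side is nondecreasing in $\gamma$, since $J^{-1}$ is monotone.

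Put $f=Jx_0-J\bar t$. Choose $e\in\ker f$ and $f'\in E^*$ with $\langle e,f'\rangle=1$, and set $Bv=\langle v,f'\rangle f-\langle v,f\rangle f'$. Then $u=x_0-e/\mu$ is a zero of $A$. As $\mu\to0$, we have $Jt\to J\bar t$ uniformly in $\gamma$. So (3.9) holds for small $\mu$.

**Step 3. The mapping $T$.**

In both cases $u\ne x_0$, because $Ax_0\ne0$. Since $\langle y-u,Ay\rangle=0$ and $Jt-Jx_0=-\lambda Ay$, we have
$$\phi(u,t)-\phi(u,x_0)=\Delta(\gamma)>0.$$
The correctors for $\gamma\in[0,\bar\gamma]$ form a compact set $\Gamma$. Choose $\delta>0$ such that $\phi(u,v)>\phi(u,x_0)$ whenever $\operatorname{dist}(v,\Gamma)<\delta$, and define
$$Tv=u+\max\{0,\,1-\operatorname{dist}(v,\Gamma)/\delta\}\,(x_0-u).$$
This mapping is Lipschitz, fixes $u$, and sends $\Gamma$ to $x_0$.

By (2.1) and the monotonicity of $J$, we have $\phi(u,\cdot)\le\phi(u,x_0)$ on the segment $[u,x_0]$. It follows that $\phi(u,Tv)<\phi(u,v)$ for all $v\ne u$. Hence $F(T)=W=\{u\}$. If $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$, then $v_n\to v$, because $T$ takes values in a compact segment. So $Tv=v$, and $T$ is relatively nonexpansive.

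**Step 4. The iterates.**

Suppose that $x_n=x_0$. Then $Tt_n=x_0$, so $Jz_n=(1-\alpha_n)Jx_0+\alpha_nJy_n$. By convexity,
$$\phi(x_0,z_n)\le\alpha_n\phi(x_0,y_n)=\alpha_n\theta_n.$$
Therefore $x_0\in C_{n+1}$ and $x_{n+1}=x_0$. □

Theorems 3.1–3.3 give the following answer to our question.

**Corollary 3.4.** *Let $E=E_p$ with $1<p<2$. Fix $k>0$, $\gamma_n\equiv\gamma\in[0,1]$, and sequences with $\alpha_n\to0$, $\liminf\beta_n>0$ and $\varepsilon_n\to0$. There is a step size $\lambda>0$ for which (1.1) converges to a point of $W$, for all $C$, $A$, $T$ and $x_0$ as in Section 1, if and only if $\gamma>\gamma_p^*$.*

**Remark 3.5.** Since $K_p<q$ and $\alpha=1/(q-1)$, the right side of (3.7) exceeds $\alpha/2$ when $\gamma=1-\alpha/4$. Thus, in $E_p$, Theorem 3.2 covers all damping factors and step sizes allowed by Theorem 1.1. As $p\to1$, Lemma 2.4 gives
$$1-\gamma_p^*\sim\frac{p-1}2\log\frac1{p-1},$$
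which exceeds the margin $(p-1)/4$ in (1.2) by an unbounded factor. We do not claim that the step size bound (3.7) is optimal.

## 4. Applications

For convex functions on $\mathbb R^n$, inequalities of the type (1.3) are linked to the engulfing property, which implies Hölder continuity of the gradient; see Forzani and Maldonado [8]. The extremal pair $(\xi,\tau)$ gives a version for Banach spaces. Its exponents are sharp, as Theorem 3.1 shows for $L_p$ and $L_q$.

**Theorem 4.1.** *Let $E$ be smooth, strictly convex and reflexive. If $K(E)\le K_p$, then $E$ is $q$-uniformly convex and $p$-uniformly smooth.*

*Proof.* Fix unit vectors $x,v$, and put
$$g(s)=\|x+sv\|^2+\|x-sv\|^2-2.$$
This function is differentiable, convex and nondecreasing on $[0,\infty)$, with $g(0)=0$. Apply (2.3) with $\gamma=\gamma_p^*$ to the two pairs $(x\pm s\xi v,\ x\mp s\tau v)$, and add. This gives
$$h(s):=(\xi+\tau)sg'(s)-g(\xi s)+g(\tau s)\ge0.$$

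For $s\ge1$, we have $g(s)=2s^2+O(s)$ and $sg'(s)=4s^2+O(s)$, with absolute constants. Hence
$$h(s)=2(\xi+\tau)(2-\xi+\tau)s^2+O(s).$$
The leading coefficient is positive because $\kappa>1$. So $h\ge1$ on $[s_0,\infty)$ for some $s_0\ge2$ depending only on $q$.

Put $I(\epsilon)=\int_\epsilon^\infty g(s)s^{-q-1}\,ds$. For $0<\epsilon\le2$, integration by parts and (2.10) give
$$\begin{aligned}
\frac{s_0^{-q}}q\le\int_\epsilon^\infty\frac{h(s)}{s^{q+1}}\,ds
&\le q(\xi+\tau)I(\epsilon)-\xi^qI(\xi\epsilon)+\tau^qI(\tau\epsilon)\\
&\le\xi^q\big(I(\epsilon)-I(\xi\epsilon)\big)\le\frac{\xi^qg(\xi\epsilon)}{q\epsilon^q}.
\end{aligned}$$
Thus $g(s)\ge cs^q$ on $[0,2]$, where $c>0$ depends only on $q$.

Now suppose that $\|m\pm d\|=1$, $d\ne0$ and $\|m\|\ge1/2$. Taking $x=m/\|m\|$, $v=d/\|d\|$ and $s=\|d\|/\|m\|$, we get $2-2\|m\|^2\ge c\|d\|^q$. Hence $E$ is $q$-uniformly convex. The same is true of $E^*$, since $K(E^*)=K(E)$. By the duality of the moduli of convexity and smoothness [12, Section 1.e], $E$ is $p$-uniformly smooth. □

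**Corollary 4.2.**

(a) *If $E_p$ is infinite-dimensional, then every equivalent smooth and strictly convex norm on it has $K\ge K_p$.*

(b) *There is a 2-uniformly convex and uniformly smooth plane in which the conclusion of Theorem 3.3 holds for every $\bar\gamma\in(0,1)$. Hence, in the generality of Theorem 1.1, condition (1.2) cannot be replaced by any constant damping factor $\gamma<1$.*

*Proof.* (a) The function $r\mapsto K_r=K(\ell_r^2)$ is a supremum of continuous functions, so it is lower semicontinuous. A norm with $K<K_p$ would therefore satisfy $K\le K_r$ for some $r\in(p,2)$. By Theorem 4.1, it would be $r$-uniformly smooth, and so the space would have type $r$ [12, Section 1.e]. This is impossible, because $E_p$ contains $\ell_p$.

(b) On $\mathbb R^2$, put
$$\|v\|^2=\sum_{n\ge1}2^{-n}\|v\|_{1+1/n}^2.$$
The series of gradients converges uniformly on bounded sets. Thus the norm is smooth and, by compactness, uniformly smooth. The Euclidean term $n=1$ makes it 2-uniformly convex. For every $n$,
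$$\|(1,\pm s)\|^2\ge1+2^{-n}|s|^{1+1/n},$$
so the norm is not $p$-uniformly smooth for any $p>1$. Theorem 4.1 and Lemma 2.4 give $K=\infty$, and Theorem 3.3(b) applies. □

Finally, we consider relaxed generalized projections. For under-relaxation, see [4, Section 6.8]. In Hilbert spaces, over-relaxation is possible up to the factor $2$. The next theorem gives the number that replaces $2$.

**Theorem 4.3.** *Let $E=E_p$ or $E=E_q$, and let $\omega>1$. The inequality*
$$\phi\big(u,\,J^{-1}((1-\omega)Jx+\omega J\Pi_Cx)\big)\le\phi(u,x)$$
*holds for every nonempty closed convex $C\subset E$, every $u\in C$ and every $x\in E$ if and only if*
$$\omega\le\frac{\xi+\tau}{1+\tau}.$$

*Proof.* Put $y=\Pi_Cx$, $\gamma=1/\omega$ and $Jt=(1-\omega)Jx+\omega Jy$. Then $Jy=\gamma Jt+(1-\gamma)Jx$. By Lemma 2.1,
$$\phi(u,t)-\phi(u,x)\le\|t\|^2-\|x\|^2-2\langle y,Jt-Jx\rangle,$$
with equality for $u=y$. Every pair $x,t$ occurs, as the choice $C=\{y\}$ shows. The stated inequality is therefore equivalent to (2.3) in $E^*$. By Lemma 2.2 and Theorem 3.1, this holds exactly when $1/\omega\ge\gamma_p^*$. □

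For example, the largest admissible factor in $L_4$ and $L_{4/3}$ is $1.435\ldots$
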